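\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Haus}{\mathcal{H}^{N-1}}
\newcommand{\Hc}{\mathcal{H}_{\infty}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title{Optimal regularity of Plateau-quasi-minimizers for arbitrary boundary constraints and for arbitrary containers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the quasi-minimizers of Plateau's problem in codimension one, up to the boundary, for an arbitrary boundary constraint. In a convex container, and more generally in a container with upper Ahlfors regular boundary and thick complement, a competitor is quasi-minimal if and only if each of its two phases splits into uniformly John domains with uniformly Ahlfors regular boundaries, each having a fixed share of its boundary on the trace of the constraint. We deduce that Machefert's characterization by bi-John domains extends to every compact container, convex or not. In a Lipschitz container we determine the nontrivial constraints for which it holds.
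\end{abstract}

\tableofcontents

\section{Introduction}

In De Giorgi's formulation of Plateau's problem, a set is prescribed outside a container and its perimeter is minimized. If the area is weighted by a density which is only known to lie between two positive constants, the solutions are merely quasi-minimizers of the perimeter, and they need not be smooth. David and Semmes \cite{DS} found the regularity that remains: quasi-minimal surfaces are the Ahlfors regular interfaces between two John domains. Further interior results are due to Rigot \cite{Rig} and to Labourie and Teplitskaya \cite{LT}. For sliding boundary conditions, see David \cite{Dav}.

Machefert \cite{Mac} carried the characterization of David and Semmes up to the boundary. To our knowledge, this is the strongest result of its kind. It has two restrictions: the container is convex, up to a bi-Lipschitz map, and the constraint satisfies a list of regularity conditions called Hypothesis H. The purpose of this paper is to remove each of them.

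\medskip
\textbf{Plateau-quasi-minimizers and main results.}
Let $N\geq2$. We fix a bounded open set $D\subset\R^N$, a compact set $K\subset D$, called the container, and a set $E_0\subset D$ of finite perimeter in $D$, called the constraint. In particular, $K$ does not touch $\partial D$. The phases of a set $E\subset D$ are $E^+=E$ and $E^-=D\setminus E$. We put $A^\pm=E_0^\pm\setminus K$.

\begin{definition}[Plateau-quasi-minimizer, \cite{Mac}]
A competitor is a set $E\subset D$ of finite perimeter in $D$ which agrees with $E_0$ almost everywhere outside $K$. It is a Plateau-quasi-minimizer, with constant $Q\geq1$, if every competitor $F$ satisfies
\[
\Haus\big(D\cap\partial^*E\setminus\partial^*F\big)\leq Q\,\Haus\big(D\cap\partial^*F\setminus\partial^*E\big).
\]
\end{definition}

\begin{definition}[John domain, regular boundary]
A $J$-John curve in an open set $\Omega$ is a curve $\gamma$ in $\Omega$, parametrized by arc length, with $\dist(\gamma(t),\R^N\setminus\Omega)\geq t/J$. A bounded open set is a $J$-John domain if each of its points is joined to a fixed center by such a curve.

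An open set $\Omega\subset D$ is a bi-John domain if $\Omega$ and $D\setminus\overline\Omega$ are John domains. It has regular boundary if $\Gamma=D\cap\partial\Omega$ is the support in $D$ of its perimeter measure and, for some $C$,
\begin{equation}\label{AR}
C^{-1}r^{N-1}\leq\Haus(\Gamma\cap B(x,r))\leq Cr^{N-1}
\end{equation}
whenever $x\in\Gamma$ and $B(x,r)\subset D$.
\end{definition}

The main theorem of \cite{Mac} says that, for a convex container and under Hypothesis H, the Plateau-quasi-minimizers are the competitors equivalent to bi-John domains with regular boundary. Hypothesis H asks that $\partial E_0$ and $\partial E_0\setminus K$ be Ahlfors regular in $D$, that both $A^\pm$ contain large balls at all scales near the points of $\partial E_0\setminus K$ (Condition B$'$), and that both be domains of isoperimetry (Definition~\ref{def:iso}).

Our first theorem assumes nothing about the constraint. The constraint enters only through its two traces
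\[
T^\pm=\{z\in\partial K:\ A^\mp\text{ has density }0\text{ at }z\}.
\]

\begin{definition}[Regular container]
The container $K$ is $\Lambda$-regular if, for all $r>0$,
\begin{align}
\Haus(\partial K\cap B(x,r))&\leq\Lambda r^{N-1}&&\text{for all }x\in\R^N,\label{K1}\\
|B(x,r)\setminus K|&\geq r^N/\Lambda&&\text{for all }x\in\partial K.\label{K2}
\end{align}
\end{definition}

Convex bodies are regular, with $\Lambda$ depending only on $N$. Their images under bi-Lipschitz maps of $D$ are regular, and so are the closures of Lipschitz domains. A regular container may also be disconnected or have outward cusps.

\begin{definition}[Anchored cell]
A $J$-cell is a $J$-John domain $W$ such that $\Gamma=\partial W$ satisfies \eqref{AR} with $C=J$ for all $x\in\partial W$ and $r\leq\diam W$. It is anchored on a set $T$ if
\[
\Haus(\partial W\cap T)\geq J^{-1}\Haus(\partial W).
\]
\end{definition}

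\begin{thm}[Characterization for an arbitrary constraint]\label{thmA}
Let $K$ be a $\Lambda$-regular container and let $E_0$ be any constraint. For a competitor $E$, the following are equivalent.
\begin{enumerate}
\item[(i)] $E$ is a Plateau-quasi-minimizer, with some constant $Q$.
\item[(ii)] For some $J$ and for each sign, $E^\pm\cap K$ is equivalent to the union of an at most countable family of pairwise disjoint $J$-cells anchored on $T^\pm$.
\end{enumerate}
One can take $J=J(N,\Lambda,Q)$ in one direction and $Q=Q(N,J)$ in the other.
\end{thm}

For convex containers, the constants therefore depend neither on the container nor on the constraint.

Our second theorem keeps the conclusion of \cite{Mac} and assumes nothing about the container. We say that an open set $\Omega\subset D$ is John \emph{away from $\partial D$} if it has a center $z_0$ such that, for every compact $L\subset D$, the points of $\Omega\cap L$ are joined to $z_0$ by $J$-John curves in $\Omega$, with $J$ depending on $L$.

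\begin{thm}[Characterization for an arbitrary container]\label{thmB}
Let $K$ be any compact subset of $D$. Assume that
\begin{enumerate}
\item[(B1)] for some $\Lambda$, $P(E_0,B(x,r))\leq\Lambda r^{N-1}$ whenever $x\in\partial^*E_0$ and $B(x,r)\subset D$;
\item[(B2)] $A^+$ and $A^-$ are equivalent to John domains contained in $D$.
\end{enumerate}
Then a competitor is a Plateau-quasi-minimizer if and only if it is equivalent to a bi-John domain with regular boundary.

If the domains in \emph{(B2)} are only domains of isoperimetry, the same equivalence holds, the two phases being John away from $\partial D$.
\end{thm}

Hypothesis H contains (B1) and the isoperimetric form of (B2). Thus convexity, Condition B$'$ and the lower Ahlfors bounds can all be dropped from the theorem of \cite{Mac}. The words ``away from $\partial D$'' make no difference near the container. They are needed even under Hypothesis H, which gives no control of $\partial D$ (Remark~\ref{rem:D}).

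\medskip
\textbf{Necessity of the hypotheses.}
In a Lipschitz container, the assumptions of Theorem~\ref{thmB} are exactly what its conclusion requires.

\begin{cor}\label{corC}
Let $K$ be the closure of a Lipschitz domain, and suppose that $\Haus(T^+)>0$ and $\Haus(T^-)>0$. Then every Plateau-quasi-minimizer is equivalent to a bi-John domain with regular boundary if and only if \emph{(B2)} holds and \emph{(B1)} holds with $A^+$ in place of $E_0$.
\end{cor}

For other constraints the conclusion has to change, and infinitely many cells may be needed even when the phases are connected. In a large disc $D\subset\R^2$, take $K=[-1,1]\times[0,2]$ and the cusp
\[
E=E_0=\{(x,y):0<x<1,\ |y|<x^2\}.
\]
The lines $x=1/k$ cut $E\cap K$ into pieces which, after dilation, are uniformly Lipschitz, and whose lower sides lie on $T^+$. The set $K\setminus E$ is equivalent to a single cell anchored on $T^-$. So $E$ is a Plateau-quasi-minimizer by Theorem~\ref{thmA}.

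Neither \eqref{K1} nor \eqref{K2} can be removed from Theorem~\ref{thmA}; see Section~\ref{sec:ex}. When $K$ is not regular and (B2) fails, a characterization still holds under (B1) alone, with isoperimetric pieces instead of John domains (Theorem~\ref{thmD}).

\medskip
\textbf{Comments on the proof.}
The method of \cite{DS,Mac} is to show that each phase satisfies density estimates and a relative isoperimetric inequality, and then to apply a theorem of David and Semmes (Proposition~\ref{known}) which yields the John condition. For a general constraint, the phases have neither property. We apply the same theorem to the pieces of a decomposition, and the construction of this decomposition in Section~\ref{sec:dec} is the main step.

We first minimize the perimeter minus a small concave function of the volume over all partitions of a phase. The resulting pieces are uniformly isoperimetric, but they may fail to be anchored. Quasi-minimality shows that, until an anchored piece is met, perimeter grows exponentially along the graph of large interfaces. The upper Ahlfors bound allows only polynomial growth. Hence every piece is a bounded number of steps away from an anchored piece or from a piece twice as large. This lets us glue the pieces along trees without losing the isoperimetric inequality.

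Theorem~\ref{thmA} is proved in Section~\ref{sec:A}. In Section~\ref{sec:B} we deduce Theorem~\ref{thmB}. There, a covering by balls replaces the fact, used in \cite{Mac}, that intersection with a convex set decreases the perimeter.

Several ingredients have precedents. Friedrich \cite{Fri} decomposed simply connected planar domains into uniformly John pieces with controlled boundary length, with no anchoring condition. Cutting along small interfaces until the pieces are isoperimetric is a familiar idea for graphs \cite{KVV}. Lemma~\ref{lem:iso} uses the classical differential inequality behind density estimates. For John domains, boxing and trace inequalities like the ones it provides are known \cite{DS,HLLW,SWZ}, and the use of a trace inequality to prove quasi-minimality comes from \cite[Section 7]{DS}.

\medskip
\textbf{Notations.}
All sets are Lebesgue measurable, and two sets are equivalent if they differ by a null set. Balls are open, $\omega_N=|B(0,1)|$ and $\alpha=(N-1)/N$. We write $F^{(1)}$ and $F^{(0)}$ for the sets of points where $F$ has density $1$ and $0$. The essential boundary $\partial^*F$ is the complement of their union. We put
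\[
F^*=F^{(1)}\cup\partial^*F,\qquad d(F)=\diam F^{(1)},\qquad P(F,X)=\Haus(\partial^*F\cap X),
\]
and $P(F)=P(F,\R^N)$. Note that $F^*\subset\overline{F^{(1)}}$. The Hausdorff content is
\[
\Hc(X)=\inf\Big\{\sum_kr_k^{N-1}:\ X\subset\bigcup_kB(x_k,r_k)\Big\}\leq C_N\Haus(X).
\]
A measure $\mu$ is $\Lambda$-upper regular if $\mu(B(x,r))\leq\Lambda r^{N-1}$ for all balls. In that case $\mu\leq\Lambda\Hc$.

\section{Preliminary}

\subsection{Classical facts about perimeter}

The following facts are immediate from the definitions. The essential boundary of the union, intersection, difference or symmetric difference of $F$ and $G$ lies in $\partial^*F\cup\partial^*G$. The sets $\partial^*G$, $\partial^*(G\cap W)$ and $\partial^*(W\setminus G)$ agree on $W^{(1)}$. If $G\subset W$, then $\partial^*G\subset W^{(1)}\cup\partial^*W$.

By the theorems of De Giorgi and Federer (\cite[Chapter 3]{AFP}, \cite[4.5.11]{Fed}), $F$ has finite perimeter in an open set $U$ if and only if $P(F,U)<\infty$, and this number is its perimeter. At $\Haus$-almost every point of $U$, the blow-ups of $F$ then converge in $L^1_{\rm loc}$ to $\emptyset$, to $\R^N$ or to a half-space. In particular, for sets of finite perimeter $G\subset W$,
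\begin{equation}\label{split}
P(G)+P(W\setminus G)=P(W)+2P(G,W^{(1)}).
\end{equation}
The perimeter is lower semicontinuous, hence countably subadditive. For bounded $F$ we have the isoperimetric inequality and Gustin's boxing inequality \cite{Gus}:
\begin{equation}\label{box}
|F|^\alpha\leq P(F),\qquad \Hc(F^*)\leq C_NP(F).
\end{equation}
For the latter, each point of $F^{(1)}$ is the center of a ball half filled by $F$. One applies the relative isoperimetric inequality in these balls and Vitali's lemma, and one uses $\Hc\leq C_N\Haus$ on $\partial^*F$.

A partition of a bounded set $V$ is an at most countable family of disjoint sets $U_i$ whose union is equivalent to $V$. Suppose that $\sum_iP(U_i)<\infty$, and write
\[
p_i=P(U_i),\qquad p(I)=\sum_{i\in I}p_i,\qquad a_{ij}=\Haus(\partial^*U_i\cap\partial^*U_j)\ \ (i\neq j),\qquad a_{ii}=0.
\]
By \cite[Theorem 4.17]{AFP}, $\Haus$-almost every point is either a density point of one of the sets $U_i$, $\R^N\setminus V$, or a point of density $1/2$ for exactly two of them. Hence $\sum_ja_{ij}\leq p_i$. For $S=\bigcup_{i\in I}U_i$, it also follows that $P(S,\cdot)\leq\sum_{i\in I}P(U_i,\cdot)$ and
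\begin{equation}\label{part}
P(S)=p(I)-\sum_{i,j\in I}a_{ij},\qquad P(S,V^{(1)})=\sum_{i\in I,\ j\notin I}a_{ij}.
\end{equation}

\subsection{Quasi-minimality, one phase at a time}

In this subsection $K$ and $E_0$ are arbitrary.

\begin{lem}\label{lem:one}
A competitor $E$ is a Plateau-quasi-minimizer with constant $Q$ if and only if, for each sign and each set of finite perimeter $G\subset E^\pm\cap K$,
\begin{equation}\label{one}
P(G)\leq(1+Q)\,P\big(G,(E^\pm)^{(1)}\big).
\end{equation}
\end{lem}

\begin{proof}
Up to equivalence, the competitors are the sets $F=E\Delta G$, where $G\subset K$ has finite perimeter. Comparing blow-ups, we see that $\partial^*F=\partial^*E\,\Delta\,\partial^*G$ in $D$, up to an $\Haus$-null set. So quasi-minimality means that
\begin{equation}\label{two}
P(G,\partial^*E)\leq Q\,P(G,\R^N\setminus\partial^*E)\qquad\text{for all such }G.
\end{equation}
For $G\subset E^\pm$, this is \eqref{one}. A general $G$ is the union of the sets $G^\pm=G\cap E^\pm$. We have $\partial^*G\subset\partial^*G^+\cup\partial^*G^-$ and $P(G^\pm,(E^\pm)^{(1)})=P(G,(E^\pm)^{(1)})$. Adding the inequalities \eqref{two} for $G^+$ and $G^-$ therefore gives \eqref{two} for $G$.
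\end{proof}

\begin{lem}\label{lem:up}
Let $E$ be a Plateau-quasi-minimizer with constant $Q$, let $F$ be a competitor and let $B$ be a ball. Then
\[
P(E,K\cap B)\leq Q\,P(F,K\cap B)+Q\,\Haus(\partial B).
\]
\end{lem}

\begin{proof}
Inequality \eqref{two} for $G=(E\Delta F)\cap K\cap B$ gives
\[
\Haus(K\cap B\cap\partial^*E\setminus\partial^*F)\leq Q\,\Haus(K\cap B\cap\partial^*F\setminus\partial^*E)+Q\,\Haus(\partial B).
\]
Add $\Haus(K\cap B\cap\partial^*E\cap\partial^*F)$ to both sides.
\end{proof}

\section{Isoperimetric sets and Ahlfors regularity}

\subsection{Definitions and known results}

\begin{definition}[Isoperimetric set]\label{def:iso}
Let $M\geq1$. A bounded set $W$ with $|W|>0$ is $M$-isoperimetric if
\[
\min(|G|,|W\setminus G|)^\alpha\leq M\,P(G,W^{(1)})\qquad\text{for all }G\subset W.
\]
As in \cite{DS}, a nonempty bounded open set $\Omega$ is a domain of isoperimetry, with constant $M$, if $\min(|\omega|,|\Omega\setminus\omega|)^\alpha\leq M\Haus(\Omega\cap\partial\omega)$ for all open sets $\omega\subset\Omega$.
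\end{definition}

A domain of isoperimetry is connected, and it is isoperimetric with the same constant. Indeed $\Omega\subset\Omega^{(1)}$, and a set of finite perimeter in $\Omega$ can be approximated, in volume and in relative perimeter, by open sets whose boundary in $\Omega$ is smooth.

\begin{prop}\label{known}
\begin{enumerate}
\item[(a)] \emph{(Bojarski \cite{Boj})} A $J$-John domain is a domain of isoperimetry, with a constant depending only on $N$ and $J$.
\item[(b)] \emph{(David and Semmes \cite[Theorem 6.1]{DS})} Let $\Omega$ be a domain of isoperimetry with constant $M$. Suppose that, for all $x\in\partial\Omega$ and $r\leq\diam\Omega$, the set $\Gamma=\partial\Omega$ satisfies \eqref{AR} with $C=M$, and each of $B(x,r)\cap\Omega$ and $B(x,r)\setminus\overline\Omega$ contains a ball of radius $r/M$ (Condition B). Then $\Omega$ is a $J$-John domain with $J=J(N,M)$.
\end{enumerate}
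\end{prop}

In \cite{DS} the domain contains the unit ball and $J$ also depends on its diameter. By Condition B, a similarity brings us to that situation with diameter $M$.

\subsection{Density and content estimates}

\begin{lem}\label{lem:iso}
Let $W$ be $M$-isoperimetric and let $\kappa=(4NM)^{-N}$.
\begin{enumerate}
\item[(i)] $|W\cap B(x,r)|\geq\kappa r^N$ for $x\in\overline{W^{(1)}}$ and $r\leq d(W)$.
\item[(ii)] If $G\subset W$ and $|W\setminus G|\geq\beta|W|$ with $\beta>0$, then $\Hc(G^*)\leq C\,P(G,W^{(1)})$, where $C=C(N,M,\beta)$.
\item[(iii)] If $P(W,\cdot)$ is $\Lambda$-upper regular, $G\subset W$ and $|G|\leq|W|/2$, then $P(G)\leq C\,P(G,W^{(1)})$, where $C=C(N,M,\Lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $G\subset W$ and $x\in\R^N$, put $m(s)=|G\cap B(x,s)|$ and $\nu=P(G,W^{(1)}\cap\cdot)$. For almost every $s$ we have $m'(s)=\Haus(G^*\cap\partial B(x,s))$, and hence
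\begin{equation}\label{slice}
P(G\cap B(x,s),W^{(1)})\leq\nu(B(x,s))+m'(s).
\end{equation}

(i) Take $G=W$, so that $\nu=0$ and $m>0$. As long as $m(s)\leq|W|/2$, we have $m^\alpha\leq Mm'$, and so $m(s)\geq(s/NM)^N$. In particular $m(s)>|W|/2$ for $s=NM|W|^{1/N}$. Any two balls with this radius centered in $W^{(1)}$ must therefore meet, so $d(W)\leq2NM|W|^{1/N}$. For $r\leq d(W)$ we conclude that $m(r)\geq\min\big((r/NM)^N,|W|/2\big)\geq\kappa r^N$.

(ii) Put $M'=M/\beta$ and $c=1/(2NM')$, so that $c^N<\omega_N$. Every $G'\subset G$ satisfies $|G'|^\alpha\leq M'P(G',W^{(1)})$. By \eqref{slice},
\[
m(s)^\alpha\leq M'\nu(B(x,s))+M'm'(s)\qquad\text{for a.e. }s.
\]
Let $x\in G^{(1)}$, and let $t$ be the first positive radius with $m(t)=(ct)^N$. Then $t\leq|W|^{1/N}/c$, and $m(s)\geq(cs)^N$ on $(0,t)$. Integrating over $(0,t)$ gives
\[
c^{N-1}t^N/N\leq M't\,\nu(B(x,t))+M'c^Nt^N,
\]
that is, $\nu(B(x,t))\geq c^Nt^{N-1}$. By Vitali's lemma, $G^{(1)}$ lies in a bounded union $O$ of balls whose radii satisfy $\sum r_k^{N-1}\leq C\nu(\R^N)$. Since $G^*\subset O^*$, \eqref{box} gives $\Hc(G^*)\leq C_NP(O)\leq C\nu(\R^N)$.

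(iii) We have $P(G)\leq P(G,W^{(1)})+P(W,G^*)\leq P(G,W^{(1)})+\Lambda\Hc(G^*)$. Apply (ii).
\end{proof}

In the next lemma, it is essential that $C_1$ does not depend on $M$.

\begin{lem}\label{lem:nbhd}
There are $C_1=C_1(N)\geq1$ and $\sigma=\sigma(N,M)\in(0,1)$ such that every $M$-isoperimetric set $W$ of finite perimeter satisfies
\[
\Hc\big(\{x:\dist(x,W^{(1)})\leq\sigma d(W)\}\big)\leq C_1P(W).
\]
\end{lem}

\begin{proof}
We may assume that $W=W^{(1)}$ and $d(W)=1$. By \eqref{box}, $W$ is covered by balls $B_k$ with radii $r_k$ such that $\sum r_k^{N-1}\leq b:=2C_NP(W)$. Put $f(s)=s^{-1}\sum_{r_k<s}r_k^N$. Then
\[
\sum_{j\geq1}f(2^{-j})=\sum_kr_k^{N-1}\sum_{j\geq1:\ 2^jr_k<1}2^jr_k\leq2b.
\]
So $f(s)\leq2\kappa b$ for some $s=2^{-j}$ with $1\leq j\leq\lceil1/\kappa\rceil$.

Let $Y$ be a maximal $2s$-separated subset of $W\setminus\bigcup_{r_k\geq s}2B_k$. The balls $B(y,s)$, $y\in Y$, are disjoint and miss every $B_k$ with $r_k\geq s$. Their intersections with $W$ are thus covered by the other $B_k$. By Lemma~\ref{lem:iso}(i), $\kappa s^N\,\#Y\leq\omega_Nsf(s)$, whence $s^{N-1}\,\#Y\leq2\omega_Nb$.

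The balls $3B_k$ with $r_k\geq s$ and the balls $B(y,3s)$ cover all points at distance less than $s$ from $W$. This proves the lemma with $\sigma=2^{-\lceil1/\kappa\rceil-1}$.
\end{proof}

\subsection{From density estimates to cells}

\begin{lem}\label{lem:open}
Let $U$ be open and $R>0$. Suppose that
\[
P(F,B)\leq Mr^{N-1},\qquad\min(|B\cap F|,|B\setminus F|)\geq r^N/M
\]
for all balls $B=B(x,r)\subset U$ with $x\in\partial^*F$ and $r\leq R$. Then $U\cap F^{(1)}$ and $U\cap F^{(0)}$ are open, and $\Gamma=U\cap\partial^*F$ is the boundary in $U$ of each of them. Moreover \eqref{AR} holds for these balls, with $C=C(N,M)$.
\end{lem}

\begin{proof}
By continuity, the volume bounds hold for small balls centered at limit points of $\Gamma$ in $U$. So $\Gamma$ is closed in $U$. In a ball contained in $U\setminus\Gamma$, the set $F$ has zero perimeter, hence zero or full measure. Thus the two sets are open, and the volume bounds show that each has boundary $\Gamma$ in $U$. The lower bound in \eqref{AR} follows from the relative isoperimetric inequality in $B$.
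\end{proof}

\begin{lem}\label{lem:cell}
Let $W$ be $M$-isoperimetric, with $P(W,\cdot)$ $M$-upper regular. Suppose that $|B(x,r)\setminus W|\geq r^N/M$ for $x\in\partial^*W$ and $r\leq d(W)$. Then $W^{(1)}$ is a $J$-cell with boundary $\partial^*W$, where $J=J(N,M)$.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:iso}(i) and~\ref{lem:open}, $\Omega=W^{(1)}$ is open and $\partial\Omega=\partial^*W$ is Ahlfors regular. Since $\partial^*\omega\subset\partial\omega$ for every $\omega$, the set $\Omega$ is a domain of isoperimetry.

Let $x\in\partial\Omega$, $r\leq d(W)$ and $0<\eta<1/2$. By Ahlfors regularity, an $\eta r$-separated subset of $\partial\Omega\cap B(x,r)$ has at most $C\eta^{1-N}$ points. So the points of $B(x,r/2)$ within distance $\eta r$ of $\partial\Omega$ have measure at most $C\eta r^N$. For $\eta=\eta(N,M)$ small, the volume bounds show that $\Omega$ and $\R^N\setminus\overline\Omega$ each contain a point of $B(x,r/2)$ farther than $\eta r$ from $\partial\Omega$. This is Condition B, and Proposition~\ref{known}(b) applies.
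\end{proof}

\section{Decomposition into anchored pieces}\label{sec:dec}

\subsection{Decomposition result}

\begin{thm}[Anchored decomposition]\label{thm:dec}
Let $\Lambda\geq1$ and $T\subset\R^N$. Let $V$ be a bounded set such that $P(V,\cdot)$ is $\Lambda$-upper regular and
\begin{equation}\label{drain}
P(G)\leq\Lambda\big(P(G,V^{(1)})+\Hc(G^*\cap T)\big)
\end{equation}
for all $G\subset V$ of finite perimeter. Then $V$ has a partition into $M$-isoperimetric sets $W$ such that $P(W,\cdot)$ is $M$-upper regular and
\begin{equation}\label{anchor}
\Hc(W^*\cap T)\geq d(W)^{N-1}/M.
\end{equation}
Here $M$ depends only on $N$ and $\Lambda$.
\end{thm}

If $|V|=0$ we take the empty family, so assume that $|V|>0$. In this section, the positive constants $c$ and $C$ depend only on $N$ and $\Lambda$. With $C_1$ from Lemma~\ref{lem:nbhd}, we fix
\[
\Lambda_1=2\Lambda+8N\omega_N,\qquad\varepsilon=\frac1{16\Lambda\Lambda_1C_1}\leq\frac12.
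\]

\subsection{A minimal partition}

\begin{lem}
The energy $\sum_i\big(P(U_i)-\varepsilon|U_i|^\alpha\big)$ has a minimizer among the partitions of $V$, and this minimizer satisfies $\sum_iP(U_i)\leq2P(V)$.
\end{lem}

\begin{proof}
By \eqref{box}, each term is at least $P(U_i)/2$. The trivial partition has energy less than $P(V)$. So we can choose a minimizing sequence $(U_i^n)_{i\geq1}$, with empty sets allowed, such that $\sum_iP(U_i^n)\leq2P(V)$. Order each partition by decreasing volume. Then $|U_i^n|\leq|V|/i$, and
\[
\sum_{i>k}|U_i^n|\leq(|V|/k)^{1/N}\sum_i|U_i^n|^\alpha\leq2P(V)(|V|/k)^{1/N}.
\]
By compactness in $BV$ and a diagonal argument, each $U_i^n$ converges in $L^1$ along a subsequence. The last estimate shows that the limits form a partition of $V$, after modification on null sets. Each term of the energy is nonnegative and lower semicontinuous, so Fatou's lemma concludes the proof.
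\end{proof}

Fix a minimizer. Discard its null sets, replace each $U_i$ by $U_i^{(1)}$, and put $d_i=\diam U_i$. We use the notation $p_i$, $p(I)$, $a_{ij}$ of \eqref{part}.

\begin{lem}\label{lem:min}
\begin{enumerate}
\item[(i)] Each $U_i$ is $M_0$-isoperimetric, with $M_0=M_0(N,\Lambda)$.
\item[(ii)] The measure $\mu=\sum_iP(U_i,\cdot)$ is $\Lambda_1$-upper regular.
\item[(iii)] For every set of indices $I$, we have $\sum_{i,j\in I}a_{ij}\leq\varepsilon p(I)$ and $p(I)\leq2P\big(\bigcup_{i\in I}U_i\big)$.
\item[(iv)] $c\,d_i^{N-1}\leq p_i\leq\Lambda_1d_i^{N-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $G\subset U_i$ with $P(G,U_i^{(1)})<\infty$. Then $G$ has finite perimeter. Replace $U_i$ by the two sets $G$ and $U_i\setminus G$. Minimality, \eqref{split} and the concavity of $t^\alpha$ give
\[
2P(G,U_i^{(1)})\geq\varepsilon\big(|G|^\alpha+|U_i\setminus G|^\alpha-|U_i|^\alpha\big)\geq\varepsilon(2-2^\alpha)\min(|G|,|U_i\setminus G|)^\alpha.
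\]

(ii) Let $B$ be a ball of radius $r$, and put $h=\Haus(\partial B)$ and $h_i=\Haus(U_i^*\cap\partial B)$. Almost every point lies in at most two of the sets $U_i^*$, so $\sum_ih_i\leq2h$. We compare with the partition formed by $V\cap B$ and the sets $U_i\setminus B$. We have $P(V\cap B)\leq\Lambda r^{N-1}+h$ and
\begin{align*}
P(U_i\setminus B)&\leq p_i-P(U_i,B)+h_i,\\
|U_i|^\alpha-|U_i\setminus B|^\alpha&\leq|U_i\cap B|^\alpha\leq P(U_i,B)+h_i.
\end{align*}
Minimality gives $(1-\varepsilon)\mu(B)\leq2(1+\varepsilon)h+\Lambda r^{N-1}+h$. Hence $\mu(B)\leq\Lambda_1r^{N-1}$.

(iii) Replace the sets $U_i$, $i\in I$, by their union $S$. Minimality and \eqref{box} give $(1-\varepsilon)p(I)\leq P(S)$. Both claims follow, the first by \eqref{part}.

(iv) The lower bound follows from (i), Lemma~\ref{lem:iso}(i) and \eqref{box}. The upper bound follows from (ii).
\end{proof}

\subsection{Paths to the anchored pieces}

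We first show that the small interfaces of a piece carry little of its perimeter.

\begin{lem}\label{lem:weak}
There is $\theta=\theta(N,\Lambda)>0$ such that, for every $i$,
\[
\sum_{j:\ a_{ij}<\theta p_i}a_{ij}\leq\frac{p_i}{8\Lambda}.
\]
\end{lem}

\begin{proof}
Let $\kappa$ and $\sigma$ be the constants of Lemmas~\ref{lem:iso} and~\ref{lem:nbhd} for $M_0$. Call $j$ a neighbor of $i$ if $a_{ij}>0$. The closures of $U_i$ and $U_j$ then meet.

Let $I$ consist of $i$ and of its neighbors with $d_j\leq\sigma d_i$. The closures of these pieces lie in $X=\{x:\dist(x,U_i)\leq\sigma d_i\}$. By Lemmas~\ref{lem:min} and~\ref{lem:nbhd},
\[
\sum_{j\in I}a_{ij}\leq\varepsilon p(I)\leq\varepsilon\mu(X)\leq\varepsilon\Lambda_1C_1p_i=\frac{p_i}{16\Lambda}.
\]
Fix $x\in U_i$. By Lemma~\ref{lem:iso}(i), each of the other neighbors has volume at least $\kappa(\sigma d_i)^N$ in $B(x,2d_i)$. So there are at most $n=2^N\omega_N/(\kappa\sigma^N)$ of them. We take $\theta=1/(16\Lambda n)$.
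\end{proof}

Write $i\to j$ if $a_{ij}\geq\theta p_i$. At most $1/\theta$ arrows leave each index. Since $p_j\geq a_{ij}$, Lemma~\ref{lem:min}(iv) shows that
\begin{equation}\label{arrow}
i\to j\quad\text{implies}\quad a_{ij}\geq c\,d_i^{N-1}\ \text{ and }\ d_j\geq c\,d_i.
\end{equation}
Call $i$ a \emph{root} if $\Hc(U_i^*\cap T)\geq p_i/(8\Lambda)$.

\begin{lem}\label{lem:path}
There is an integer $m=m(N,\Lambda)$ such that, from each index $i$, a path of at most $m$ arrows leads to a root or to an index $j$ with $d_j\geq2d_i$.
\end{lem}

\begin{proof}
Let $I$ be a finite set of indices containing no root. Let $I'$ consist of $I$ and of the ends of the arrows that start in $I$, and put $S=\bigcup_{k\in I}U_k$. By \eqref{part} and Lemma~\ref{lem:weak},
\[
P(S,V^{(1)})\leq\frac{p(I)}{8\Lambda}+p(I'\setminus I).
\]
Since $S^*=\bigcup_{k\in I}U_k^*$, we also have $\Hc(S^*\cap T)\leq p(I)/(8\Lambda)$. Now Lemma~\ref{lem:min}(iii) and \eqref{drain} give $p(I)\leq2P(S)\leq\frac12p(I)+2\Lambda\,p(I'\setminus I)$. In other words,
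\begin{equation}\label{expand}
p(I')\geq\Big(1+\frac1{4\Lambda}\Big)p(I).
\end{equation}

Let $I_m$ be the finite set of indices reached from $i$ by at most $m$ arrows. Suppose that it contains no root and no $j$ with $d_j\geq2d_i$. Then all the corresponding pieces lie in a closed ball of radius $(2m+1)d_i$. Applying \eqref{expand} $m$ times, and using Lemma~\ref{lem:min}(ii) and (iv), we get
\[
c\Big(1+\frac1{4\Lambda}\Big)^md_i^{N-1}\leq p(I_m)\leq\Lambda_1(2m+1)^{N-1}d_i^{N-1}.
\]
This is false for $m$ large, depending only on $N$ and $\Lambda$.
\end{proof}

Next we choose the paths consistently, so that they form trees.

\begin{lem}\label{lem:tree}
One can assign to each index $i$ which is not a root a parent $\pi(i)$, with $i\to\pi(i)$, in such a way that the iterates of $\pi$ lead from every index to a root, and that the sets
\[
\widehat U_j=\bigcup\{U_i:\ \pi^k(i)=j\text{ for some }k\geq0\}
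\]
satisfy $\diam\widehat U_j\leq Cd_j$.
\end{lem}

\begin{proof}
Give the path $i_0\to\dots\to i_k$, where $k\geq0$, the cost $\sum_{l=0}^k1/d_{i_l}$. Let $\varphi(i)$ be the infimum of the costs of the paths from $i$ to a root. By \eqref{arrow}, the path of Lemma~\ref{lem:path} costs at most $C/d_i$. If it does not end at a root, we apply the lemma again from its end, where the diameter has at least doubled. As $V$ is bounded, this process reaches a root. Summing a geometric series, we obtain a constant $C_0=C_0(N,\Lambda)>1$ such that
\begin{equation}\label{phi}
1/d_i\leq\varphi(i)\leq C_0/d_i.
\end{equation}

If $i$ is not a root, then $\varphi(i)=1/d_i+\min\{\varphi(j):i\to j\}$, the minimum being over a finite nonempty set. Let $\pi(i)$ attain it. By \eqref{phi}, $\varphi(\pi(i))\leq\lambda\varphi(i)$ with $\lambda=1-1/C_0$. Since $\varphi\geq1/\diam V$, the iterates of $\pi$ reach a root.

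If $\pi^k(i)=j$, then $\varphi(j)\leq\lambda^k\varphi(i)$, and \eqref{phi} gives $d_i\leq C_0\lambda^kd_j$. The closure of a piece meets that of its parent. So every point of $\widehat U_j$ is within distance $\sum_kC_0\lambda^kd_j=C_0^2d_j$ of any given point of $U_j$.
\end{proof}

\subsection{Gluing the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The sets $\widehat U_o$, where $o$ runs over the roots, form a partition of $V$. Fix one of them, $W=\widehat U_o$. Its perimeter measure is at most $\mu$, so it is upper regular. Moreover
\[
\Hc(W^*\cap T)\geq\frac{p_o}{8\Lambda}\geq c\,d_o^{N-1}\geq c\,d(W)^{N-1}.
\]
It remains to show that $W$ is isoperimetric. From now on, all indices belong to the tree of $o$. Let $G\subset W$ with $q=P(G,W^{(1)})<\infty$. Replacing $G$ by $W\setminus G$ if necessary, we assume that $|G\cap U_o|\leq|U_o|/2$. We shall prove that $|G|^\alpha\leq Cq$.

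\emph{Step 1.} We round $G$ to a union of pieces. Put
\[
I=\{i:|G\cap U_i|>|U_i|/2\},\qquad S=\bigcup_{i\in I}U_i,\qquad Z=G\Delta S.
\]
Each $Z\cap U_i$ is either $G\cap U_i$ or $U_i\setminus G$, and its volume is at most $|U_i|/2$. The sets $U_i^{(1)}$ are disjoint subsets of $W^{(1)}$. So Lemma~\ref{lem:iso}(iii) gives
\[
P(Z)\leq\sum_iP(Z\cap U_i)\leq C\sum_iP(G,U_i^{(1)})\leq Cq.
\]
Consequently $|Z|^\alpha\leq Cq$ and $P(S,W^{(1)})\leq q+P(Z)\leq Cq$.

\emph{Step 2.} Let $I_0=\{i\in I:\pi(i)\notin I\}$. Since $o\notin I$, we have $S\subset\bigcup_{i\in I_0}\widehat U_i$. We use Lemma~\ref{lem:tree}, then \eqref{arrow}, then \eqref{part} for the partition of $W$:
\[
|S|^\alpha\leq\sum_{i\in I_0}|\widehat U_i|^\alpha\leq C\sum_{i\in I_0}d_i^{N-1}\leq C\sum_{i\in I_0}a_{i\pi(i)}\leq C\,P(S,W^{(1)})\leq Cq.
\]
Hence $|G|^\alpha\leq|S|^\alpha+|Z|^\alpha\leq Cq$.
\end{proof}

\section{Characterization by anchored cells}\label{sec:A}

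In this section $K$ is $\Lambda$-regular, and we prove Theorem~\ref{thmA}.

\subsection{The direct implication}

\begin{proof}[Proof that (i) implies (ii)]
All constants depend only on $N$, $\Lambda$ and $Q$.

\emph{Step 1.} Let $V=E^\pm\cap K$. The set $A^+$ is a competitor, and $K\cap\partial^*A^+\subset\partial K$. By Lemma~\ref{lem:up} and \eqref{K1}, the measure $P(E,K\cap\cdot)$ is upper regular. So is $P(V,\cdot)$, since $\partial^*V\subset(K\cap\partial^*E)\cup\partial K$.

Let $G\subset V$ have finite perimeter. A point of $\partial^*G\cap(E^\pm)^{(1)}$ lies in $K$. It belongs to $V^{(1)}$ if it is interior to $K$, and to $T^\pm$ otherwise. By \eqref{one} and \eqref{K1},
\[
P(G)\leq(1+Q)\big(P(G,V^{(1)})+\Lambda\Hc(G^*\cap T^\pm)\big).
\]
We apply Theorem~\ref{thm:dec} for both signs. This gives a partition of $K$ into uniformly isoperimetric sets $W$ with uniformly upper regular perimeters, each satisfying \eqref{anchor} for the trace of its own sign. We normalize them so that $W=W^{(1)}$. By \eqref{anchor}, the closure of each of them meets $\partial K$.

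\emph{Step 2.} We claim that $|B(x,r)\setminus W|\geq cr^N$ for $x\in\partial^*W$ and $r>0$. If $B(x,r/2)$ meets $\partial K$, this follows from \eqref{K2}. Otherwise $B(x,r/2)\subset K$. Since $x\notin W^{(1)}$, the ball $B(x,r/4)$ contains a point $y$ of another piece $W'$, of either sign. The closure of $W'$ meets $\partial K$, so $d(W')\geq r/4$. By Lemma~\ref{lem:iso}(i), $|W'\cap B(y,r/4)|\geq cr^N$, which proves the claim.

\emph{Step 3.} By Lemma~\ref{lem:cell}, $W$ is a cell and $\partial W=\partial^*W$. As $W$ is an open subset of $K$, we have $W^*\cap T^\pm=\partial W\cap T^\pm$. By \eqref{anchor},
\[
\Haus(\partial W\cap T^\pm)\geq c\,(\diam W)^{N-1}\geq c\,\Haus(\partial W).\qedhere
\]
\end{proof}

\subsection{The converse implication}

\begin{proof}[Proof that (ii) implies (i)]
We check \eqref{one} for the sign $+$, the other sign being symmetric. Let $W_i$ be the cells of $E\cap K$, and put $F_i=\partial W_i\cap T^+$. The cells are contained in $K$. They are isoperimetric by Proposition~\ref{known}(a) and have upper regular perimeter, with constants depending only on $N$ and $J$. Let $G\subset E\cap K$ have finite perimeter.

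At $\Haus$-almost every $z\in F_i$, each of the blow-ups of $W_i$ and $K$ is $\emptyset$, $\R^N$ or a half-space. The first is not empty, by Lemma~\ref{lem:iso}(i). The second is not $\R^N$, by \eqref{K2}. So they are the same half-space, and $K\setminus W_i$ has density $0$ at $z$. This has three consequences:
\begin{itemize}
\item $z\in E^{(1)}$, because $A^-$ also has density $0$ at $z$;
\item $z\notin\overline{W_j}$ for $j\neq i$, by Lemma~\ref{lem:iso}(i);
\item $z\in\partial^*G\cup\partial^*(W_i\setminus G)$, because $G$ and $W_i\setminus G$ cover $W_i$ and lie in $K$.
\end{itemize}
By the first two, the sets $X_i=W_i^{(1)}\cup F_i$ are disjoint subsets of $E^{(1)}$, up to $\Haus$-null sets.

We claim that $P(G\cap W_i)\leq C\,P(G,X_i)$, with $C=C(N,J)$. If $|G\cap W_i|\leq|W_i|/2$, this is Lemma~\ref{lem:iso}(iii). Otherwise that lemma gives $P(W_i\setminus G)\leq C\,P(G,W_i^{(1)})$. The anchoring and the third consequence then give
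\begin{align*}
P(G\cap W_i)&\leq P(W_i)+P(W_i\setminus G)\leq J\Haus(F_i)+P(W_i\setminus G)\\
&\leq J\,P(G,F_i)+(J+1)P(W_i\setminus G)\leq C\,P(G,X_i).
\end{align*}
Summing over $i$, we obtain $P(G)\leq\sum_iP(G\cap W_i)\leq C\,P(G,E^{(1)})$. Lemma~\ref{lem:one} concludes the proof.
\end{proof}

\section{Bi-John domains in an arbitrary container}\label{sec:B}

We now prove Theorem~\ref{thmB} and Corollary~\ref{corC}. In this section the constants may depend on all the data. We start with two lemmas which serve for both implications.

\begin{lem}\label{lem:curves}
Let $\Omega$ be a bounded domain and let $z_0\in\Omega$.
\begin{enumerate}
\item[(i)] If $W\subset\Omega$ is a John domain, there is $J'$ such that every point of $\Omega\cap\overline W$ is joined to $z_0$ by a $J'$-John curve in $\Omega$.
\item[(ii)] If every point of a nonempty set $X$ is joined to $z_0$ by a $J$-John curve in $\Omega$, then $X$ is contained in a John subdomain of $\Omega$.
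\end{enumerate}
\end{lem}

\begin{proof}
Put $\delta=\dist(\cdot,\R^N\setminus\Omega)$.

(i) Let $J\geq1$ be a John constant of $W$. From $x\in\Omega\cap\overline W$, go straight to a point of $W$ within distance $\delta(x)/4$. Then follow a John curve of $W$ to its center, and a fixed polygonal path in $\Omega$ to $z_0$. At arc length $t\leq\delta(x)/2$ we have $\delta\geq t$. On the rest of the John curve, $\delta\geq(t-\delta(x)/4)/J\geq t/(2J)$. On the fixed path, $\delta$ is bounded below and $t$ is bounded above.

(ii) Let $Z$ be the union of the balls $B(y,\delta(y))$, where $y$ runs over the given curves. From a point of such a ball, go straight to $y$, then follow the curve to $z_0$. The segment is a $1$-John curve in $Z$. After a further length $u$, the distance to $\R^N\setminus Z$ is at least $\max(u/J,\delta(y)-u)$, while the total length is at most $\delta(y)+u$. So $Z$ is a $(1+2J)$-John domain.
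\end{proof}

\begin{lem}\label{lem:suff}
Let $L\subset D$ be compact. Let $E\subset D$ have finite perimeter in $D$, with $P(E,L\cap\cdot)$ upper regular. Suppose that there are isoperimetric sets $Z^\pm$ such that $|Z^\pm\setminus L|>0$ and, up to null sets, $E^\pm\cap L\subset Z^\pm\subset E^\pm$. Then $E$ is a Plateau-quasi-minimizer for the container $L$ and the constraint $E$.
\end{lem}

\begin{proof}
Let $G\subset E^\pm\cap L$. Lemma~\ref{lem:iso}(ii), with $\beta=|Z^\pm\setminus L|/|Z^\pm|$, gives
\[
P(G,\partial^*E)\leq P(E,L\cap G^*)\leq C\Hc(G^*)\leq C\,P\big(G,(E^\pm)^{(1)}\big).
\]
This implies \eqref{one}.
\end{proof}

\subsection{The direct implication}

\begin{proof}[Proof of the direct implication of Theorem~\ref{thmB}]
Let $E$ be a Plateau-quasi-minimizer. In both forms of the theorem, $A^\pm$ is equivalent to a domain of isoperimetry $\widetilde A^\pm\subset D$.

\emph{Step 1. The upper bound.} By (B1), the measure $P(E_0,L\cap\cdot)$ is upper regular for every compact $L\subset D$. Indeed, a small ball meeting $L\cap\partial^*E_0$ lies in a ball of twice the radius to which (B1) applies, and for large balls we use $P(E_0,D)<\infty$. By Lemma~\ref{lem:up}, and since $E=E_0$ almost everywhere outside $K$, the measure $P(E,L\cap\cdot)$ is upper regular too.

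It follows that $E$ satisfies (B1), with another constant. For balls missing $K$ this is (B1) for $E_0$. Small balls meeting $K$ lie in a fixed compact subset of $D$. For large balls we use $P(E,D)<\infty$.

\emph{Step 2. Both phases are isoperimetric.} By symmetry we consider $E$. Let $G\subset E$ with $q=P(G,E^{(1)})<\infty$. Replacing $G$ by $E\setminus G$ if necessary, we assume that $|G\cap A^+|\leq|A^+|/2$. Since $(A^+)^{(1)}\subset E^{(1)}$, Lemma~\ref{lem:iso}(ii) in $A^+$ gives $\Hc((G\cap A^+)^*)\leq Cq$. So for each $\eta>0$, almost all of $G\cap A^+$ lies in a bounded union of balls $O$ with $P(O)\leq Cq+\eta$.

The set $G\setminus O$ is equivalent to a subset of $E\cap K$. It has finite perimeter, since its essential boundary lies in $(K\cap\partial^*E)\cup(E^{(1)}\cap\partial^*G)\cup\partial^*O$. By \eqref{box} and \eqref{one},
\[
|G|^\alpha\leq P(G\setminus O)+P(O)\leq(1+Q)\big(q+P(O)\big)+P(O).
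\]
Letting $\eta\to0$ gives $|G|^\alpha\leq Cq$.

\emph{Step 3. The boundary is regular.} We use Step 1, Lemma~\ref{lem:iso}(i) for both phases, and Lemma~\ref{lem:open} with $U=D$ and $R=\diam D$. The sets $\Omega^\pm=D\cap(E^\pm)^{(1)}$ are open, and their common boundary in $D$ is $\Gamma=D\cap\partial^*E$, which satisfies \eqref{AR}. So $\Omega^+$ is equivalent to $E$, it has regular boundary, and $\Omega^-=D\setminus\overline{\Omega^+}$.

The set $\Omega^\pm$ contains the connected set $\widetilde A^\pm$. A component $\omega$ of $\Omega^\pm$ not containing $\widetilde A^\pm$ would lie in $K$, with $\partial^*\omega\subset\Gamma$. Then \eqref{one} would give $P(\omega)=0$, which is impossible. Hence $\Omega^\pm$ is connected.

\emph{Step 4. The John condition.} Let $x\in D$, and let $L=\overline{B(x,2r)}\subset D$ be so small that $|E^\pm\setminus L|>0$. By Lemma~\ref{lem:suff} with $Z^\pm=E^\pm$, the set $E$ is a Plateau-quasi-minimizer for the regular container $L$. By Theorem~\ref{thmA}, almost all of $\Omega^\pm\cap L$ is covered by disjoint $J$-cells. These cells lie in $\Omega^\pm$, and their closures meet $\partial L$.

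The cells which meet $B(x,r)$ have diameter at least $r$. Their volumes are thus bounded below, and they are finite in number. So $\Omega^\pm\cap B(x,r)$ is covered by the closures of finitely many John subdomains of $\Omega^\pm$. By compactness and Lemma~\ref{lem:curves}(i), $\Omega^\pm$ is John away from $\partial D$.

In particular, the points of $\Omega^\pm\cap K$ are joined to a fixed center by John curves with a common constant. The points of $\Omega^\pm\setminus K$ lie in the closure of $\widetilde A^\pm$. If $\widetilde A^\pm$ is a John domain, Lemma~\ref{lem:curves}(i) applies to them as well, and $\Omega^\pm$ is a John domain.
\end{proof}

\subsection{The converse implication}

\begin{proof}[Proof of the converse implication of Theorem~\ref{thmB}]
Let the competitor $E$ be equivalent to an open set $\Omega^+$ with regular boundary, and suppose that $\Omega^+$ and $\Omega^-=D\setminus\overline{\Omega^+}$ are John away from $\partial D$. Then $\Omega^-$ is equivalent to $E^-$, and $P(E,K\cap\cdot)$ is upper regular. Choose a compact set $L$ with $K\subset L\subset D$ and $|A^\pm\cap L|>0$. By Lemma~\ref{lem:curves}(ii), $\Omega^\pm\cap L$ lies in a John domain $Z^\pm\subset\Omega^\pm$. These domains are isoperimetric, and $|Z^\pm\setminus K|>0$. Lemma~\ref{lem:suff}, for the container $K$, concludes the proof.
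\end{proof}

\subsection{The exact condition in a Lipschitz container}

\begin{proof}[Proof of Corollary~\ref{corC}]
The constraints $E_0$ and $A^+$ define the same competitors. So the condition is sufficient, by Theorem~\ref{thmB}.

Conversely, for $J$ large the interior of $K$ is a $J$-cell, anchored both on $T^+$ and on $T^-$. By Theorem~\ref{thmA}, $A^+$ and $A^+\cup K$ are Plateau-quasi-minimizers. Suppose that both are equivalent to bi-John domains with regular boundary. The first then shows that $A^+$ satisfies (B1) and is equivalent to a John domain in $D$. The second shows that $A^-$ is equivalent to a John domain in $D$.
\end{proof}

\section{Examples of irregular containers}\label{sec:ex}

The first example is a perforated ball, in the spirit of \cite[Theorem 1.3]{SWZ}.

\begin{ex}[Condition \eqref{K2} cannot be removed]\label{ex:sieve}
For $j\geq1$, put
\[
x_j=(2+2^{-j})e_1,\qquad\rho_j=2^{-j-4},\qquad s_j=\rho_j/(4j).
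\]
Let $Y_j$ be a maximal $4s_j$-separated subset of $\partial B(x_j,\rho_j)$. We call the balls $\overline{B(y,s_j)}$, $y\in Y_j$, the holes. The balls $B(y,2s_j)$ are pairwise disjoint. Let $\Omega$ be $B(0,3)$ with the holes and the point $2e_1$ removed. Take
\[
D=B(0,4),\qquad K=\overline\Omega\setminus B(0,1),\qquad E=E_0=\Omega.
\]
In a ball of radius $r$, the holes of generation $j$ have boundary area at most $C\min(r,\rho_j)^{N-1}$. Such a ball meets boundedly many generations with $\rho_j>r$. So \eqref{K1} holds.

Let $G\subset\Omega$. Add to $G$ each hole for which $G$ fills more than half of the annulus $B(y,2s_j)\setminus\overline{B(y,s_j)}$. By Lemma~\ref{lem:iso}(iii) in these annuli, the new set has perimeter at most $CP(G,\Omega)$ in $B(0,3)$. The relative isoperimetric inequality in $B(0,3)$ then shows that $\Omega$ is a domain of isoperimetry. By Lemma~\ref{lem:suff}, with $Z^+=\Omega$ and $Z^-$ a ball in $A^-$, the set $E$ is a Plateau-quasi-minimizer.

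Suppose that condition (ii) of Theorem~\ref{thmA} holds. For each $j$, some cell meets $B(x_j,\rho_j/2)$. Since $T^+\subset\partial B(0,1)\cup\{2e_1\}$, this cell has diameter at least $1/2$. Its center is therefore at distance at least $1/(4J)$ from the holes, and it lies outside $B(x_j,\rho_j)$ when $j$ is large. A John curve starting in $B(x_j,\rho_j/2)$ then crosses $\partial B(x_j,\rho_j)$ after a length at least $\rho_j/2$, at a point within distance $4s_j=\rho_j/j$ of $Y_j$. This forces $j\leq2J$, a contradiction for large $j$.
\end{ex}

\begin{rem}\label{rem:D}
Take instead $D=\Omega$, $K=\overline{B(0,1)}$ and $E_0=D\cap\{x\cdot e_1>0\}$. The interface is flat, and the argument above shows that $A^\pm$ are equivalent to domains of isoperimetry. But the holes prevent every competitor from being equivalent to a John domain contained in $D$. So the restriction in the second part of Theorem~\ref{thmB} is needed. The John condition in \cite{Mac} should likewise be read away from $\partial D$, unless some regularity of $\partial D$ is assumed.
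\end{rem}

\begin{ex}[Condition \eqref{K1} cannot be removed]
Let $K\subset\R^2$ be the closed von Koch snowflake, which satisfies \eqref{K2}, and let $E=E_0=D$ be a large disc. There is no interface, so $E$ is a Plateau-quasi-minimizer. If $W\subset K$ is a cell, then $\partial W\cap\partial K\subset\partial^*W$ by Lemma~\ref{lem:iso}(i) and \eqref{K2}. The set $\partial^*W$ is rectifiable, whereas the von Koch curve is purely unrectifiable. So $\mathcal H^1(\partial W\cap\partial K)=0$, and $K$ contains no anchored cell.
\end{ex}

\section{Generalization to arbitrary containers without (B2)}

By Example~\ref{ex:sieve}, John domains no longer describe the quasi-minimizers when $K$ is not regular and (B2) fails. The decomposition itself remains valid.

\begin{thm}\label{thmD}
Let $K$ be any compact subset of $D$, and assume \emph{(B1)}. Let $L\subset D$ be a finite union of closed cubes whose interior contains $K$. A competitor $E$ is a Plateau-quasi-minimizer if and only if, for some $M$ and each sign, $E^\pm\cap L$ has a partition into $M$-isoperimetric sets $W$ such that $P(W,\cdot)$ is $M$-upper regular and
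\[
\Hc\big(W^*\cap(A^\pm)^{(1)}\big)\geq d(W)^{N-1}/M.
\]
\end{thm}

\begin{proof}
By symmetry we consider the sign $+$. Put $V=E\cap L$ and $T=(A^+)^{(1)}$.

Let $E$ be a Plateau-quasi-minimizer. Step 1 of the proof of Theorem~\ref{thmB} uses only (B1), and it shows that $P(V,\cdot)$ is upper regular. Let $G\subset V$ have finite perimeter, and let $\eta>0$. Cover $G^*\cap T$ by a bounded union of balls $O$ with $P(O)\leq C\Hc(G^*\cap T)+\eta$. The set $G\setminus O$ is equivalent to a subset of $E\cap K$, and $K\cap E^{(1)}\subset V^{(1)}$. So \eqref{one} gives
\[
P(G\setminus O)\leq(1+Q)\big(P(G,V^{(1)})+P(O)\big).
\]
Outside $O^*$, the sets $G$ and $G\setminus O$ have the same essential boundary. Therefore
\[
P(G)\leq P(G\setminus O)+P(G,V^{(1)})+P(V,O^*),
\]
and $P(V,O^*)\leq C\Hc(O^*)\leq CP(O)$ by \eqref{box}. Letting $\eta\to0$, we obtain \eqref{drain}. Theorem~\ref{thm:dec} provides the partition.

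Conversely, suppose that the partition exists, and let $G\subset E\cap K$ have finite perimeter. If $|G\cap W|\leq|W|/2$, Lemma~\ref{lem:iso}(iii) gives $P(G\cap W)\leq CP(G,W^{(1)})$. Otherwise, note that $W^*\cap T\subset(W\setminus G)^*$, because $G$ has density $0$ on $T$. By Lemma~\ref{lem:iso}(ii),
\[
P(W)\leq Md(W)^{N-1}\leq M^2\Hc\big((W\setminus G)^*\big)\leq CP(G,W^{(1)}).
\]
So again $P(G\cap W)\leq P(W)+P(G,W^{(1)})\leq CP(G,W^{(1)})$. Summing over the pieces gives \eqref{one}.
\end{proof}

\end{document}
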